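\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\LARGE \bf A Short Proof of a Corrected Guarantee for\\ Clustered System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of linear systems that fall into unknown clusters with shared dynamics. Toso, Wang, and Anderson proposed to alternate cluster estimation with a gradient step, and claimed that each iteration halves the error, up to a statistical term and a misclassification term. We show that this theorem is false as stated, for two independent reasons, and give one short proof of two corrected versions. The first keeps the algorithm, and corrects the step-size, the contraction factor, and the warm start. The second keeps the warm start and the error bound, and changes the clustering rule and the step-size. The proof applies a standard covariance estimate to the joint matrix of regressors and noise. It covers all iterations at once, with no fresh data.
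\end{abstract}

\section{Introduction}

System identification builds a model of a dynamical system from its trajectories. When many systems share the same dynamics, pooling their data should divide the amount needed from each by the size of the group. If the groups are unknown, they have to be learned along with the models.

For linear regression with isotropic features, \citet{ghosh2020} analyzed a method in which each agent selects the model with the smallest residual and contributes a gradient to it. Their proof uses fresh samples at each iteration. \citet{su2022} allowed data reuse by bounding the clustering error uniformly over the models, through a VC-dimension argument. The closest work to ours is \citet{toso2023}, hereafter TWA, which carried the method over to dynamical systems. Later work studies incremental clustering \citep{kececi2025}, preconditioned and robust updates \citep{fallah2025}, and one-shot clustering of covariance eigenspaces \citep{ali2026}.

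Our aim is a simpler proof of the main result of TWA, their Theorem~2. \emph{That statement cannot be proved as printed}, unless its constants may grow with the number of trajectories, which would make it vacuous. Its step-size does not contract the error, and its warm start does not ensure correct clustering (Section~\ref{sec:examples}). We know of no earlier correction. The conclusion that motivated the theorem is nevertheless true.

\begin{theorem}[main result, informal]
Let every system record the same, sufficiently large, number of trajectories. With a corrected step-size and warm start, with high probability no system is misclassified at any iteration, and after logarithmically many iterations
\[
\text{estimation error}\;\lesssim\;\frac{1}{\sqrt{\text{\# systems in the cluster}\times\text{\# trajectories}}}.
\]
\end{theorem}

The proof rests on one observation. The cost and the gradient of a system, at every model, are linear functions of a single random matrix: the joint sample covariance of its regressors and noise. When this matrix is close to its mean, all costs and gradients are close to their means, and the rest is deterministic. This is the subspace-embedding principle from sketched least squares \citep{sarlos2006,woodruff2014}, applied to whole trajectories.

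\emph{Contributions}: We prove a per-iteration bound (Theorem~\ref{thm:main}) that contains both corrected versions, deduce convergence (Corollary~\ref{cor:conv}), and show that corrections are needed (Proposition~\ref{prop:counter}). The argument of TWA combines a chi-squared comparison of residuals with imported bounds on the Gram matrix and on the noise cross term \citep{wang2023}, each with a union bound over time. Here one estimate, proved in a paragraph, replaces all three, and no union bound over time is taken. It also handles the dependence of the estimated clusters and the iterates on the data. We use no result from either paper.

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For symmetric $Q$ and $\Lambda\succ0$, let $\|Q\|_\Lambda\triangleq\|\Lambda^{-1/2}Q\Lambda^{-1/2}\|$, so that $\|Q\|_\Lambda\le\epsilon$ means $-\epsilon\Lambda\preceq Q\preceq\epsilon\Lambda$. Systems are indexed by $i$, clusters by $j$ and $k$, and rollouts by $l$.

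\section{Problem Formulation and Algorithm}

The model is that of TWA. There are $M$ systems, partitioned into $K\ge2$ nonempty clusters $\cC_1,\dots,\cC_K$ with distinct parameters $\Theta_j=[A_j\;\,B_j]$. System $i\in\cC_j$ records $N_i$ rollouts of
\[
x_{t+1}=\Theta_jz_t+w_t,\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb{R}^{n_x+n_u},\qquad t=0,\dots,T-1.
\]
All initial states, inputs, and noises are independent centered Gaussian vectors, with positive definite covariances $\sigma_{x,i}^2I$, $\sigma_{u,i}^2I$, and $\sigma_{w,i}^2I$. Let $\Sigma_t^{(i)}$ be the covariance of $z_t$. Collecting the $N_iT$ transitions as columns gives $X^{(i)}=\Theta_jZ^{(i)}+W^{(i)}$. The cost and descent direction of system $i$ are
\[
C^{(i)}(\Theta)\triangleq\|X^{(i)}-\Theta Z^{(i)}\|_F^2,\qquad
G^{(i)}(\Theta)\triangleq(X^{(i)}-\Theta Z^{(i)})Z^{(i),\top},
\]
and $\widetilde\Theta^{(i)}$ denotes the minimum-norm minimizer of $C^{(i)}$.

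\begin{algorithm}
\caption{\texttt{One iteration of clustered system identification}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} models $\hT_j$ and step-sizes $\eta_j$ (scalars or square matrices), $j\in[K]$.
\State \textbf{Cluster estimation:} system $i$ joins $\hC_j$ for an index $j$ that minimizes
\Statex \qquad $C^{(i)}(\hT_j)$ \ (\emph{residual rule}),\quad or\quad $\|\widetilde\Theta^{(i)}-\hT_j\|$ \ (\emph{spectral rule}).
\State \textbf{Model estimation:} $\hT_j^+=\hT_j+\frac{2}{|\hC_j|}\sum_{i\in\hC_j}G^{(i)}(\hT_j)\,\eta_j$, with $\hT_j^+=\hT_j$ if $\hC_j=\emptyset$.
\end{algorithmic}
\end{algorithm}

The residual rule with scalar step-sizes is the algorithm of TWA. The spectral rule borrows the idea of clustering local estimates \citep{ghosh2019}. Matrix step-sizes are ordinary preconditioning, a local form of which is used by \citet{fallah2025}.

\begin{definition}
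Let $\Dmin$ and $\Dmax$ be the least and greatest values of $\|\Theta_j-\Theta_k\|$ over $j\ne k$, and let $\rho^{(i)}\triangleq\Dmin^2/\sigma_{w,i}^2$ and $p\triangleq2n_x+n_u$. Set
\begin{gather*}
\Gamma_i\triangleq\frac1T\sum_{t=0}^{T-1}\Sigma_t^{(i)}\succ0,\qquad
\bar N_j\triangleq\sum_{i\in\cC_j}N_i,\qquad
S_j\triangleq T\sum_{i\in\cC_j}N_i\Gamma_i,\\
\lambda_i\triangleq\lambda_{\min}(\Gamma_i),\qquad
\gamma\triangleq\max_i\|\Gamma_i\|,\qquad
\kappa\triangleq\frac{\gamma}{\min_i\lambda_i},\qquad
\tau\triangleq\frac{\max_i\sigma_{w,i}}{\sqrt\gamma}.
\end{gather*}
The prediction norm of system $i$ is $\|E\|_i\triangleq\|E\Gamma_i^{1/2}\|_F$. We write $N_{\min}$ and $N_{\max}$ for the extreme values of $N_i$.
\end{definition}

Fix $0<\alpha<\frac12$ and $0<\delta<1$. The first two assumptions come from TWA.

\begin{assume}\label{as:warm}
$\|\hT_j-\Theta_j\|\le(\frac12-\alpha)\Dmin$ for all $j\in[K]$.
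\end{assume}

\begin{assume}\label{as:data}
For a large enough constant $c$, and all $i$ and $t$,
\[
N_in_x\beta_{i,t}^2\ge c\log\frac{MT}{\delta},\qquad\text{where}\quad
\beta_{i,t}\triangleq\frac{\alpha\rho^{(i)}\|\Sigma_t^{(i)}\|}{\rho^{(i)}\|\Sigma_t^{(i)}\|+\sqrt{n_x}}.
\]
\end{assume}

TWA also impose a lower bound on $\Dmin$, which we do not need. Their Theorem~2 takes Assumption~\ref{as:warm}, the residual rule, the step-size $\eta_j=|\cC_j|/\lambda_{\min}(S_j)$, and
\begin{equation}\label{eq:twaN}
N_i\ge\max\Big\{8(n_x+n_u)+16\log\tfrac{2MT}{\delta},\ (4n_x+2n_u)\log\tfrac{MT}{\delta}\Big\}.
\end{equation}
It asserts that, with probability at least $1-3\delta$, for all $j$,
\begin{equation}\label{eq:twa}
\|\hT_j^+-\Theta_j\|\le q\,\|\hT_j-\Theta_j\|+\frac{\bar c_0}{\sqrt{\sum_{i\in\hC_j}N_i}}
+\bar c_1\Dmax\sum_{i\in[M]}\sum_{t=0}^{T-1}e^{-\bar c_2N_in_x\beta_{i,t}^2},
\end{equation}
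with $q=\frac12$ and problem-dependent constants $\bar c_0,\bar c_1,\bar c_2>0$. Their proof also invokes Assumption~\ref{as:data}, with $c$ large relative to $1/\bar c_2$.

By the triangle inequality, Assumption~\ref{as:warm} gives
\begin{equation}\label{eq:far}
\|\hT_k-\Theta_j\|\ge(\tfrac12+\alpha)\Dmin\qquad(k\ne j).
\end{equation}
Thus the correct model is closer to $\Theta_j$ than any other, by the factor $\frac{1-2\alpha}{1+2\alpha}$, in the spectral norm. The residual rule needs the same comparison in the prediction norm.

\begin{assume}[residual rule only]\label{as:margin}
$\|\hT_j-\Theta_j\|_i\le\frac{1-2\alpha}{1+2\alpha}\|\hT_k-\Theta_j\|_i$ for all $j\ne k$ and $i\in\cC_j$.
\end{assume}

We call the models $(\hT_1,\dots,\hT_K)$ \emph{admissible} if they satisfy Assumption~\ref{as:warm} and, when the residual rule is used, Assumption~\ref{as:margin}.

\begin{remark}\label{rem:necessary}
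Assumption~\ref{as:margin} is necessary, up to ties. For $i\in\cC_j$, the law of large numbers gives $C^{(i)}(\Theta)/(N_iT)\to\|\Theta-\Theta_j\|_i^2+n_x\sigma_{w,i}^2$ as $N_i\to\infty$. So the residual rule errs in the limit if a wrong model is closer in $\|\cdot\|_i$. If the correct model is strictly closest for every system, the assumption holds for some $\alpha>0$.
\end{remark}

\section{Theoretical Guarantees}

Let $Z_l^{(i)}$ and $W_l^{(i)}$ be the columns belonging to rollout $l$, and define
\[
Y_l^{(i)}\triangleq\frac1{\sqrt T}\begin{bmatrix}Z_l^{(i)}\\W_l^{(i)}\end{bmatrix},\qquad
Q_i\triangleq\frac1{N_i}\sum_{l=1}^{N_i}Y_l^{(i)}Y_l^{(i),\top},\qquad
\Lambda_i\triangleq\EE Q_i=\begin{bmatrix}\Gamma_i&0\\0&\sigma_{w,i}^2I\end{bmatrix}.
\]
The off-diagonal blocks vanish because $w_t$ is independent of $z_t$. The $p\times T$ matrices $Y_l^{(i)}$ are independent, and by linearity of the dynamics each has centered, jointly Gaussian entries. For $i\in\cC_k$ we have $X^{(i)}-\Theta Z^{(i)}=(\Theta_k-\Theta)Z^{(i)}+W^{(i)}$. Hence, with $L\triangleq[\Theta_k-\Theta\;\;I_{n_x}]$ and $J\triangleq[I_{n_x+n_u}\;\;0]^\top$,
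\begin{equation}\label{eq:key}
C^{(i)}(\Theta)=N_iT\operatorname{Tr}(LQ_iL^\top),\qquad G^{(i)}(\Theta)=N_iT\,LQ_iJ.
\end{equation}
It therefore suffices to control the matrices $Q_i$. The following standard estimate does so, and it allows arbitrary correlation within a rollout.

\begin{lemma}\label{lem:cov}
Let $Y_1,\dots,Y_n\in\mathbb{R}^{p\times T}$ be independent, each with centered, jointly Gaussian entries. Suppose $\EE Y_lY_l^\top\preceq\Lambda$ for all $l$, where $\Lambda\succ0$. Then $Q=\frac1n\sum_lY_lY_l^\top$ satisfies
\[
\PP\{\|Q-\EE Q\|_\Lambda>\epsilon\}\le\exp(3p-n\epsilon^2/64)\qquad\text{for }0<\epsilon\le8.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cov}.

\subsection{Probability of Cluster Identity Misclassification}

Call system $i$ \emph{regular} if
\[
\|Q_i-\Lambda_i\|_{\Lambda_i}\le\alpha\mu_i,\qquad\text{where}\quad
\mu_i\triangleq\frac{\rho^{(i)}\lambda_i}{\rho^{(i)}\lambda_i+n_x}.
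\]
By Lemma~\ref{lem:cov}, this fails with probability at most $\pi_i\triangleq\exp(3p-N_i\alpha^2\mu_i^2/64)$.

\begin{lemma}\label{lem:class}
Under either rule, a regular system is classified correctly for every choice of admissible models.
\end{lemma}

The proof is in Appendix~\ref{app:class}. Regularity does not refer to the models, so the lemma applies even to models computed from the same data.

\subsection{Convergence Analysis}

We treat every step-size that is no larger in norm than that of TWA. Define
\[
q_j\triangleq\Big\|I-\frac{2}{|\cC_j|}S_j\eta_j\Big\|,\qquad
b_j\triangleq16\kappa\sqrt{\frac{3p+\log(K/\delta)}{\bar N_j}},\qquad
m\triangleq\Big\lfloor\frac1\delta\sum_{i\in[M]}\pi_i\Big\rfloor .
\]

\begin{theorem}\label{thm:main}
Suppose $N_i\ge3p+\log(M/\delta)$ for all $i$, which is implied by \eqref{eq:twaN}, and $\|\eta_j\|\le|\cC_j|/\lambda_{\min}(S_j)$ for all $j$. With probability at least $1-3\delta$, the following hold for all admissible models and all $j\in[K]$.
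\begin{enumerate}
\item[(a)] At most $m$ systems are misclassified, and
\begin{equation}\label{eq:main}
\|\hT_j^+-\Theta_j\|\le q_j\|\hT_j-\Theta_j\|+b_j\big(\|\hT_j-\Theta_j\|+\tau\big)
+54\kappa(\Dmax+\tau)\frac{mN_{\max}}{\bar N_j}.
\end{equation}
\item[(b)] Inequality \eqref{eq:twa} holds with $q=q_j$ and
\begin{gather*}
\bar c_0=16\kappa\Big(\frac{\Dmin}2+\tau\Big)\sqrt{3p+\log\frac K\delta},\\
\bar c_1=70\kappa\Big(1+\frac{\tau}{\Dmax}\Big)\frac{e^{3p}N_{\max}}{\delta N_{\min}},\qquad
\bar c_2=\frac{\min_i\mu_i^2}{64n_x}.
\end{gather*}
\item[(c)] If Assumption~\ref{as:data} holds with $c\ge6p/\bar c_2$, then $m=0$, $\hC_j=\cC_j$, and the last term of \eqref{eq:twa} can be deleted.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By part (c), the large constant $\bar c_1$ matters only when Assumption~\ref{as:data} is dropped. With $\kappa_j$ denoting the condition number of $S_j$, the eigenvalues of $S_j$ give the following contraction factors.
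\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
\text{step-size}&\eta_j&q_j\\\hline
\text{TWA}&|\cC_j|/\lambda_{\min}(S_j)&2\kappa_j-1\\
\text{balanced}&|\cC_j|/(\lambda_{\min}(S_j)+\lambda_{\max}(S_j))&(\kappa_j-1)/(\kappa_j+1)\\
\text{preconditioned}&\frac12|\cC_j|S_j^{-1}&0
\end{array}
\]
The balanced step-size is the classical choice for quadratic costs \citep{polyak1987}. The theorem thus contains two corrections of the result of TWA.

\emph{Keeping the algorithm.} Use the residual rule and the balanced step-size, and add Assumption~\ref{as:margin}. Then \eqref{eq:twa} holds with $q=\frac{\kappa_j-1}{\kappa_j+1}$, and hence with $q=\frac12$ when $\kappa_j\le3$. Proposition~\ref{prop:counter} shows that this factor cannot be improved by retuning the scalar step-size, and that the added assumption cannot be omitted.

\emph{Keeping the bound.} Use the spectral rule and the preconditioned step-size. Then \eqref{eq:twa} holds with $q=\frac12$ for every instance, with probability at least $1-3\delta$, under Assumption~\ref{as:warm} and \eqref{eq:twaN} alone.

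Since Theorem~\ref{thm:main} covers all admissible models on one event, it can be iterated with no further loss in probability.

\begin{corollary}\label{cor:conv}
Take the hypotheses of Theorem~\ref{thm:main}(c). Let $r_0=(\frac12-\alpha)\Dmin$ for the spectral rule, and $r_0=(\frac12-\alpha)\Dmin/\sqrt{n_x\kappa}$ for the residual rule. Suppose that for all $j$ we have $\|\hT_j^{(0)}-\Theta_j\|\le r_0$, $q_j<1$, and
\begin{equation}\label{eq:pool}
b_j\le\tfrac12(1-q_j)\min\{1,r_0/\tau\}.
\end{equation}
Repeat Algorithm~\ref{alg} on the same data. With probability at least $1-3\delta$, no system is ever misclassified, and for all $R\ge0$ and $j\in[K]$,
\[
\|\hT_j^{(R)}-\Theta_j\|\le\Big(\frac{1+q_j}2\Big)^Rr_0+\frac{32\kappa\tau}{1-q_j}\sqrt{\frac{3p+\log(K/\delta)}{\sum_{i\in\cC_j}N_i}}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Condition \eqref{eq:pool} only asks that each cluster hold, in total, a problem-dependent multiple of $p+\log(K/\delta)$ rollouts. Taking $N_i=N$ gives Theorem~1, with a constant that does not involve the size of the cluster. With the preconditioned step-size, the error is at most $\varepsilon\triangleq4b_j\tau$ once $R\ge2+\log_2\frac{\Dmin}{4\varepsilon}$. This is the iteration count in Corollary~1 of TWA, with the logarithm read in base two.

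\section{Counterexamples}\label{sec:examples}

Both failures occur in one small family. Take $M=K=2$, $\cC_j=\{j\}$, $T=n_u=1$, and $N_1=N_2=N$. Let $\sigma_{u,i}=\sigma_{w,i}=1$ and $\sigma_{x,i}^2=\kappa\ge1$, so that $\Gamma_i=\Gamma\triangleq\operatorname{diag}(\kappa I_{n_x},1)$. With $e_1$ the first coordinate vector, set
\[
\Theta_1=[0\;\;0],\qquad\Theta_2=\hT_2=[0\;\;\Delta e_1],\qquad\eta_1=\eta_2=h/N,\quad h>0.
\]
The step-size of TWA is $h=1$. Below, $\|\hT_1\|=a$ with $0<a<\Delta/2$, so Assumption~\ref{as:warm} holds with $\alpha=\frac12-\frac a\Delta$. All the other hypotheses of TWA hold for a large fixed $\Delta$ and all large $N$.

\begin{prop}\label{prop:counter}
Under the residual rule, the following limits hold in probability as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\hT_1=[0\;\;ae_1]$, then $\|\hT_1^+-\Theta_1\|\to|1-2h|\,a$.
\item[(ii)] If $\hT_1=[aI\;\;0]$ and $a<\Delta/\sqrt{n_x\kappa}$, then $\|\hT_1^+-\Theta_1\|\to|1-2h\kappa|\,a$.
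\item[(iii)] If $\hT_1=[aI\;\;0]$ and $a>\Delta/\sqrt{n_x\kappa}$, then $\|\hT_2^+-\Theta_2\|\to h\Delta$, and system $1$ is misclassified with probability tending to one.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:counter}. Fix $\delta<\frac13$ and any constants independent of $N$. For the cluster named in each case, the last two terms of \eqref{eq:twa} tend to zero.

\emph{The step-size.} For $h=1$, case (i) turns \eqref{eq:twa} into $a\le a/2$. So Theorem~2 of TWA fails even for scalar systems with unit variances. Moreover, $\kappa(1-2h)-(1-2h\kappa)=\kappa-1$, so for every $h$ one of the factors in (i) and (ii) is at least $\frac{\kappa-1}{\kappa+1}$. This exceeds $\frac12$ when $\kappa>3$. The original proof bounds a norm of the form $\|I-sZZ^\top\|$ using only a lower bound on $ZZ^\top$.

\emph{The warm start.} Case (iii) is compatible with $a<\Delta/2$ whenever $n_x\kappa>4$, for example when $n_x=9$, $\kappa=1$, and $a=0.4\Delta$. Since $\hT_2=\Theta_2$, it refutes \eqref{eq:twa} for every $q$ and every $h$. It also refutes Lemma~1 of TWA, whose proof replaces a quadratic form by its spectral upper bound where a lower bound is needed. Finally, it shows that the factor $\sqrt{n_x\kappa}$ in Corollary~\ref{cor:conv} has the right order.

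\begin{remark}
The constant $c$ in Assumption~\ref{as:data} must depend on the problem if the labels are to be recovered. In the family above, fix $N$ and let $\sigma_{u,i}=\sigma_u\to0$. Then $\beta_{i,0}$ does not change, but the two datasets become indistinguishable: the Kullback--Leibler divergence between their laws is $N\Delta^2\sigma_u^2/2$.
\end{remark}

\section{Conclusions and Future Work}

The guarantee of TWA needs two corrections. Once they are made, concentration of the joint covariance of regressors and noise gives both the recovery of the clusters and the gain from pooling. Our constants are not optimized, and they do not capture the benefit of longer rollouts for stable systems. The tuned step-sizes depend on $S_j$, as the original one does, although any scalar $0<\eta_j<|\cC_j|/\lambda_{\max}(S_j)$ gives $q_j<1$. A natural next step is a version of Lemma~\ref{lem:cov} that improves with $T$, since the deterministic part of the proof would be unchanged.

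\newpage
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cov}}\label{app:cov}

This is the usual net argument. It uses two classical facts.
\begin{itemize}
\item For independent standard normal $g_k$, weights $a_k\ge0$, and $s>0$, we have $|\sum_ka_k(g_k^2-1)|\le2\|a\|_2\sqrt s+2\|a\|_\infty s$ with probability at least $1-2e^{-s}$ \citep[Lemma~1]{laurent2000}.
\item There is a set $\mathcal V$ of at most $9^p$ unit vectors such that $\|A\|\le2\max_{v\in\mathcal V}|v^\top Av|$ for every symmetric $p\times p$ matrix $A$ \citep[Lemmas~5.2 and~5.4]{vershynin2010}.
\end{itemize}
Replacing $Y_l$ by $\Lambda^{-1/2}Y_l$, assume $\Lambda=I$. For a unit vector $v$, the covariance of the Gaussian vector $Y_l^\top v$ has trace at most one. Let $a_{l,t}$ be its eigenvalues. Then $n\,v^\top(Q-\EE Q)v$ is distributed as $\sum_{l,t}a_{l,t}(g_{l,t}^2-1)$, with $\|a\|_\infty\le1$ and $\|a\|_2^2\le n$. For $s=n\epsilon^2/64\le n$ we have $2\sqrt{ns}+2s\le n\epsilon/2$, so $|v^\top(Q-\EE Q)v|\le\epsilon/2$ with probability at least $1-2e^{-s}$. Take a union bound over $\mathcal V$ and use $2\cdot9^p\le e^{3p}$. \qed

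\subsection{Proof of Lemma \ref{lem:class}}\label{app:class}

Let $i\in\cC_j$ be regular, let $k\ne j$, and put $\epsilon=\alpha\mu_i<\frac12$.

\emph{Residual rule.} Put $\nu=n_x\sigma_{w,i}^2$. By \eqref{eq:key} and $(1-\epsilon)\Lambda_i\preceq Q_i\preceq(1+\epsilon)\Lambda_i$, the value $C^{(i)}(\Theta)/(N_iT)$ is within a factor $1\pm\epsilon$ of $\|\Theta-\Theta_j\|_i^2+\nu$ for every $\Theta$. Define $D$ by $\|\hT_k-\Theta_j\|_i=(\frac12+\alpha)D$. Assumption~\ref{as:margin} gives $\|\hT_j-\Theta_j\|_i\le(\frac12-\alpha)D$. By \eqref{eq:far}, $D^2\ge\lambda_i\Dmin^2$, and so $\epsilon\le\alpha D^2/(D^2+\nu)$. Therefore
\begin{align*}
\frac{C^{(i)}(\hT_k)-C^{(i)}(\hT_j)}{N_iT}
&\ge(1-\epsilon)\big[(\tfrac12+\alpha)^2D^2+\nu\big]-(1+\epsilon)\big[(\tfrac12-\alpha)^2D^2+\nu\big]\\
&>2\alpha D^2-2\epsilon(D^2+\nu)\ \ge\ 0.
\end{align*}

\emph{Spectral rule.} Let $P$ and $V$ be the upper-left and lower-left blocks of $\Lambda_i^{-1/2}Q_i\Lambda_i^{-1/2}$. Regularity gives $P\succ\frac12I$ and $\|V\|\le\epsilon$. Since
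$\widetilde\Theta^{(i)}-\Theta_j=W^{(i)}Z^{(i),\top}(Z^{(i)}Z^{(i),\top})^{-1}=\sigma_{w,i}VP^{-1}\Gamma_i^{-1/2}$, we obtain
\[
\|\widetilde\Theta^{(i)}-\Theta_j\|<\frac{2\epsilon\sigma_{w,i}}{\sqrt{\lambda_i}}
=\alpha\Dmin\frac{2\sqrt{\rho^{(i)}\lambda_i}}{\rho^{(i)}\lambda_i+n_x}\le\alpha\Dmin.
\]
Assumption~\ref{as:warm} and \eqref{eq:far} now give $\|\widetilde\Theta^{(i)}-\hT_j\|<\Dmin/2<\|\widetilde\Theta^{(i)}-\hT_k\|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\Lambda=\gamma\operatorname{diag}(I_{n_x+n_u},\tau^2I_{n_x})$, so that $\Lambda_i\preceq\Lambda$ for all $i$. Each of the following events fails with probability at most $\delta$.
\begin{enumerate}
\item[(E1)] At most $m$ systems are not regular. This is Markov's inequality for an integer-valued count with mean at most $\sum_i\pi_i$.
\item[(E2)] $\|\sum_{i\in\cC_j}N_i(Q_i-\Lambda_i)\|_\Lambda\le\bar N_jb_j/(2\kappa)$ for all $j$. This is Lemma~\ref{lem:cov} for the $\bar N_j$ rollouts of each true cluster, with $\epsilon=b_j/(2\kappa)\le8$.
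\item[(E3)] $\|Q_i\|_\Lambda\le9$ for all $i$. This is Lemma~\ref{lem:cov} for each system, with $\epsilon=8$.
\end{enumerate}
None of them involves the models. We work on their intersection.

\emph{Part (a).} By (E1) and Lemma~\ref{lem:class}, at most $m$ systems are misclassified. Fix $j$. Write $E=\hT_j-\Theta_j$ and $G_i=G^{(i)}(\hT_j)$, and let $\bar G$ be the average of $G_i$ over $\hC_j$, or zero if $\hC_j$ is empty. As in \citet{ghosh2020} and \citet{su2022}, we separate contraction, sampling error, and clustering error:
\begin{equation}\label{eq:split}
\hT_j^+-\Theta_j=E\Big(I-\frac{2S_j\eta_j}{|\cC_j|}\Big)+(\mathcal H_1+\mathcal H_2)\frac{2\eta_j}{|\cC_j|},
\end{equation}
where $\mathcal H_1=ES_j+\sum_{i\in\cC_j}G_i$ and $\mathcal H_2=|\cC_j|\bar G-\sum_{i\in\cC_j}G_i$. Both are bounded through the inequality
\begin{equation}\label{eq:block}
\big\|[F\;\;I]\,QJ\big\|\le\big\|[F\;\;I]\Lambda^{1/2}\big\|\,\|Q\|_\Lambda\,\|\Lambda^{1/2}J\|\le\gamma(\|F\|+\tau)\|Q\|_\Lambda,
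\end{equation}
which holds for every $F$ and every symmetric $Q$.

By \eqref{eq:key}, $\mathcal H_1=T\,[-E\;\;I]\sum_{i\in\cC_j}N_i(Q_i-\Lambda_i)J$. So (E2) and \eqref{eq:block} give
\[
\|\mathcal H_1\|\le\frac{T\gamma\bar N_j}{2\kappa}\,b_j(\|E\|+\tau).
\]
Next, $\|\Theta_k-\hT_j\|\le\frac32\Dmax$ for all $k$. So \eqref{eq:key}, (E3), and \eqref{eq:block} give $\|G_i\|\le g\triangleq\frac{27}2N_{\max}T\gamma(\Dmax+\tau)$ for all $i$. The sets $\hC_j$ and $\cC_j$ differ in at most $m$ elements, whence
\[
\|\mathcal H_2\|=\Big\|(|\cC_j|-|\hC_j|)\bar G+\sum_{i\in\hC_j\setminus\cC_j}G_i-\sum_{i\in\cC_j\setminus\hC_j}G_i\Big\|\le2mg.
\]
Finally, $2\|\eta_j\|/|\cC_j|\le2/\lambda_{\min}(S_j)\le2\kappa/(T\gamma\bar N_j)$. Substituting these three bounds into \eqref{eq:split} proves \eqref{eq:main}.

\emph{Part (b).} If $m=0$, then $\hC_j=\cC_j$, and \eqref{eq:main} with $\|E\|\le\Dmin/2$ gives \eqref{eq:twa} without its last term. If $m\ge1$, then $b_j\le16\kappa$ shows that the last two terms of \eqref{eq:main} sum to at most $70\kappa(\Dmax+\tau)mN_{\max}/N_{\min}$. Since $\beta_{i,0}\le\alpha$,
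\begin{equation}\label{eq:m}
m\le\frac{e^{3p}}{\delta}\sum_{i\in[M]}e^{-\bar c_2N_in_x\beta_{i,0}^2},
\end{equation}
and \eqref{eq:twa} follows again.

\emph{Part (c).} As $M\ge2$, Assumption~\ref{as:data} gives $\bar c_2N_in_x\beta_{i,0}^2\ge6p\log(MT/\delta)>3p+\log(M/\delta)$. By \eqref{eq:m}, the integer $m$ is less than one, so the first case of part (b) applies. \qed

\subsection{Proof of Corollary \ref{cor:conv}}\label{app:cor}

Models with $\|\hT_j-\Theta_j\|\le r_0$ for all $j$ are admissible. Assumption~\ref{as:warm} is immediate. For the residual rule, Assumption~\ref{as:margin} follows from \eqref{eq:far}, because for $i\in\cC_j$ and $k\ne j$,
\[
\|\hT_j-\Theta_j\|_i\le\sqrt{n_x\gamma}\,r_0\le(\tfrac12-\alpha)\sqrt{\lambda_i}\,\Dmin,\qquad
\|\hT_k-\Theta_j\|_i\ge(\tfrac12+\alpha)\sqrt{\lambda_i}\,\Dmin.
\]
On the event of Theorem~\ref{thm:main}, such models produce correct labels. By \eqref{eq:main} with $m=0$ and by \eqref{eq:pool}, they also satisfy
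\[
\|\hT_j^+-\Theta_j\|\le\frac{1+q_j}{2}\|\hT_j-\Theta_j\|+b_j\tau\le r_0.
\]
By induction this holds at every iteration. Summing the geometric series gives the stated bound, whose second term is $2b_j\tau/(1-q_j)$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

For fixed $\Theta$ and $i\in\{1,2\}$, the law of large numbers gives
\[
C^{(i)}(\Theta)/N\to\|(\Theta-\Theta_i)\Gamma^{1/2}\|_F^2+n_x,\qquad G^{(i)}(\Theta)/N\to(\Theta_i-\Theta)\Gamma.
\]
The choices below are therefore made with probability tending to one. System $2$ selects its exact model $\hT_2$. For system $1$, the limiting cost in excess of $n_x$ is $\Delta^2$ at $\hT_2$. At $\hT_1$ it is $a^2$ in case (i), and $n_x\kappa a^2$ in cases (ii) and (iii).

In cases (i) and (ii), system $1$ thus selects $\hT_1$, and $\hT_1^+\to\hT_1(I-2h\Gamma)$. This equals $(1-2h)\hT_1$ and $(1-2h\kappa)\hT_1$, respectively. In case (iii), both systems select $\hT_2$, and $\hT_2^+-\Theta_2\to h(\Theta_1-\Theta_2)\Gamma=-h\Theta_2$. \qed

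\end{document}
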